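# The Value of a Prediction in the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drygala, Nagarajan and Svensson showed that a prediction for ski rental is worth buying until its price reaches a constant fraction of the price of skis. For the Bahncard problem, they bounded the number of interval queries needed to find a nearly optimal schedule. We determine how much such a query is worth to a deterministic online algorithm. Suppose that a card costs $B$, lasts $T$ days and multiplies fares by $\beta$, and that the exact total fare of any interval can be bought for $c$. We show that the critical price is of order $B/\min\{\sqrt{\log T},\log(2/\beta)\}$. A constant factor above this price, no deterministic algorithm improves on the classical competitive ratio $2-\beta$ by more than $T^{-1/2}$. A constant factor below it, the best improvement is $(1-\beta)(\beta+T^{-\Theta(c/B)})$, up to constant factors. In particular, for $\beta=0$ and any fixed $c/B>0$, however small, the optimal deterministic ratio tends to 2 as $T$ grows.

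## 1 INTRODUCTION

Learning-augmented algorithms are usually analyzed as if their predictions were supplied at no charge. Drygala et al. (2023) attached a price to each prediction and asked when to consult the predictor, whether to consult it at all, and how often. They answered the first two questions for ski rental. There, a prediction costing a fraction $\theta\le1$ of the price of skis gives ratio $1+O(\sqrt\theta)$, and it stays useful up to a constant value of $\theta$.

For the third question they turned to the Bahncard problem, in which the rent-or-buy decision recurs. Over $N$ days, and for fixed small $\varepsilon$, they showed that a $(1+\varepsilon)$-approximation needs $\Omega(N/T)$ interval queries and can be found with $O((N/T)\log T)$.

This leaves open whether a Bahncard traveler should pay for predictions at all. Their lower bound is consistent with a query being worth a constant fraction of a card, as in ski rental. Their upper bound suggests a value of $B/\log T$. We show that, for deterministic algorithms and $\beta=0$, the answer is $\Theta(B/\sqrt{\log T})$. We also find the answer for every other $\beta$.

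### 1.1 The Bahncard Problem with Priced Queries

The parameters $B>0$, $\beta\in[0,1)$, $T\ge2$ and the horizon $N$ are known. On day $t$ the algorithm sees a fare $f_t\ge0$ and decides whether to buy a card, which costs $B$ and is valid on $[t,t+T)$. It pays $\beta f_t$ if it holds a valid card and $f_t$ otherwise. We allow overlapping cards, since a purchase can be postponed to the expiry of the previous card at no loss.

At any time, the algorithm may pay $c>0$ to learn the exact total fare of an interval of its choice. This is the interval estimator of Drygala et al. The competitive ratio is the worst case, over all horizons and fares, of the algorithm's total payment divided by the offline optimum. No additive constant is allowed.

Without queries, the ratio $2-\beta$ is achievable (Fleischer, 2001). We therefore write the optimal deterministic ratio as
$$2-\beta-(1-\beta)\,g,$$
and call $g\in[0,1]$ the *gain*. Logarithms are in base 2. Put
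$$\theta=\frac cB,\qquad \theta^*=\max\left\{\frac1{\sqrt{\log T}},\ \frac1{\log(2/\beta)}\right\},$$
where the second term is 0 if $\beta=0$.

### 1.2 Our Contributions

**Theorem 1.1.** *There is an absolute constant $C$ such that, for deterministic algorithms with exact interval queries:*

*(a) if $\theta\ge C\theta^*$, then $g\le T^{-1/2}$;*

*(b) if $\theta\le\theta^*/C$, then $\frac1C\left(\beta+T^{-C\theta}\right)\le g\le C\left(\beta+T^{-\theta/C}\right)$.*

Throughout range (b), the gain is at least $2^{-\sqrt{\log T}}/C$. So a constant-factor increase in price takes it from $T^{-o(1)}$ to at most $T^{-1/2}$. The residual term in (a) arises only from running the classical ski-rental adversary with discrete fares.

**Lower bounds:** We build a chain of periods in which one well-timed card could serve two consecutive periods, but the algorithm always buys too early. The adversary must hide the right purchase days, which it can do on chains of up to $T^{\Theta(\theta)}$ periods. It must also hide the end of the chain from binary search, which takes $2^{\Theta(1/\theta)}$ periods. The two requirements are compatible when $\theta\gtrsim1/\sqrt{\log T}$. The construction also shows that, for $\beta=0$, a deterministic online algorithm with $o((N/T)\log T)$ free queries has ratio at least $2-o(1)$.

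**Matching algorithms:** Near the critical price, locating even one trip by binary search can cost as much as $\sqrt{\log T}$ cards. We identify local certificates, called *witnesses*, each of which saves a constant fraction of a card. We then show that $n$ witnesses can share one binary search, using $O(\log T+n^2)$ queries in total.

We do not treat randomized algorithms or erroneous answers.

### 1.3 Related work

The deterministic ski-rental bound is due to Karlin et al. (1988). Fleischer (2001) introduced the Bahncard problem, and Karlin et al. (2001) obtained the randomized ratio $e/(e-1+\beta)$. Bamas et al. (2020) studied the problem with a free predicted schedule.

The closest work is that of Drygala et al. (2023). Their Bahncard bounds count queries without charging for them. Their lower bound hides whether two fares fit under one card, and our construction starts from the same idea. Zhao et al. (2024) obtain ratio $2/(1+\beta)$ from free, correct forecasts of the next $T$ days. Their analysis also features optimal cards that straddle consecutive cards of the algorithm. Their ratio equals 2 at $\beta=0$, and our lower bound shows that this barrier persists for adaptive queries to arbitrary intervals at any fixed price.

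**Limited predictions** Query budgets have been studied for caching and metrical task systems (Im et al., 2022; Sadek and Eliáš, 2024), and for ski rental, secretary and scheduling problems (Benomar and Perchet, 2023).

**Techniques** Our accounting uses the standard work function (Borodin and El-Yaniv, 1998), whose increments form a greedy dual solution. See Coester and Turoczy (2026) for primal-dual algorithms for the related parking permit problem. Lemma 3.8 uses the forward-looking rule FSUM of Zhao et al. with a higher threshold.

## 2 WHEN A PREDICTION IS NOT WORTH ITS PRICE

We first normalize costs. Call $x_t=(1-\beta)f_t/B$ the *load* of day $t$. Write $x(I)$ for the load of a set $I$ of days, and $M$ for the total load. A load is *rented* if no card covers it.

The *net cost* of a run is the number of cards, plus the rented load, plus $\theta$ per query. Let ALG and OPT be the net costs of the algorithm and of the offline optimum. The true cost is $B$ times the sum of the net cost and $\beta M/(1-\beta)$. Define
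$$Z=\mathrm{OPT}+\beta(M-\mathrm{OPT}),\qquad G=2\,\mathrm{OPT}-\mathrm{ALG}+\beta(M-\mathrm{OPT}).$$
Then $\mathrm{OPT}\le Z\le M$ and $G=Z-(\mathrm{ALG}-\mathrm{OPT})$. Rearranging shows that the ratio on an input is at most $2-\beta-(1-\beta)\gamma$ exactly when $G\ge\gamma Z$.

*Period* $j$ is the interval $[jT,(j+1)T)$. The *offset* of day $t$ is $t\bmod T$.

**Theorem 2.1.** *If $\theta\ge C\theta^*$ for a sufficiently large absolute constant $C$, then $g\le T^{-1/2}$.*

**Theorem 2.2.** *If $\theta\le1$, then $g\le6\beta+10\,T^{-\theta/52}$.*

As a warm-up, we prove Theorem 2.1 for $\theta\ge1$. Take $N=T$, and release load $\delta=T^{-1/2}$ each day until the algorithm buys or queries. Release nothing afterwards. If it does buy or query, then $\mathrm{ALG}\ge1+M-\delta$ and $\mathrm{OPT}=\min\{1,M\}$, so
$$\mathrm{ALG}-\mathrm{OPT}\ge\max\{1,M\}-\delta\ge(1-\delta)Z.\tag{1}$$
Otherwise $\mathrm{ALG}-\mathrm{OPT}=\sqrt T-1=(1-\delta)M$. In both cases $G\le\delta Z$.

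### 2.1 The Adversary

Since the algorithm is deterministic, we may construct the input adaptively. Fix positive integers $Q,h$ with
$$9\cdot2^{(Q+1)h}\le\sqrt T.\tag{2}$$
Put $K=2^h$, $N=KT$ and $\delta=1/\lceil\sqrt T\rceil$. The total load will be $3K$. We strengthen the algorithm by replacing each query with two *probes*, where a probe at $t$ returns $x[0,t)$.

The adversary plays the periods in order and maintains two structures.

- The periods are partitioned into *groups* of consecutive periods. Each group has a counter and an interval $H$ of offsets, its *hiding set*. All load not yet scheduled in the group will be placed at offsets in $H$. Initially there is one group, with counter 0 and $H=[0,T)$.
- The *zone* is a nonempty interval of unfinished periods, one of which will be the last period played. Every unfinished period before the zone will have total load 3. The initial zone is specified later.

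**Playing period $j$.** Let $H$ be the current hiding set of its group. Whenever today's offset equals $\min H$, release load $\delta$ and delete this offset from $H$. This *drip* ends after the first such day on which the algorithm holds a card or the dripped load reaches 3. As an exception, if $|H|=1$ at the start of such a day, the drip ends at once.

Let $a_j$ be the load dripped. The adversary now schedules one further load, the *lump*, at offset $\max H$ of period $j$. It deletes that offset from $H$ and declares $j$ *finished*. All other days of the period have load 0.

If $j$ is before the zone, the lump is $3-a_j$. Otherwise $j$ is the first period of the zone, and there are two options:

- *Close* the input, with a lump that brings the total load to $3K$.
- Leave $j$ *bare*, with lump 0, and remove $j$ from the zone.

Cut the sequence of played periods after each bare period, and call the parts *runs*. A run consisting of one bare period is *short*. The adversary closes exactly when at least one of the following holds:

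(i) the zone is $\{j\}$;

(ii) $a_j\ge1-1/Q$;

(iii) $Q$ short runs have occurred.

**Answering a probe.** If the input is closed, or the probe is at $N$ or in a finished period, the answer is already determined. Otherwise, for a probe at offset $s$ of period $j$, the adversary does the following.

1. If $j$ is in the zone and the zone has at least two periods, it replaces the zone by the longer of its two parts strictly before and strictly after $j$.
2. It replaces the hiding set $H$ of $j$'s group by the larger of $H\cap[0,s)$ and $H\cap[s,T)$.
3. It increments the group's counter. If the counter reaches $Q$ and the group has at least two periods, it *splits* the group into halves. Each half gets a copy of $H$ and counter 0.

If $j$ is now after the zone, the answer is $3K$. Otherwise $j$ is before the zone or is its only member, so the total load of every period up to $j$ is fixed. The unscheduled load of $j$ lies in $H$, on one side of $s$, and this determines the answer.

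**Lemma 2.3.** *The adversary is well defined and its answers are correct for the final input. The exception $|H|=1$ occurs only in groups of one period.*

*Proof.* Until a group becomes a single period, its hiding set and those of its ancestors undergo at most $Qh$ applications of step 2, each retaining at least half. They also undergo at most $K(3/\delta+1)\le7K\sqrt T$ deletions. By (2), the size stays at least $T2^{-Qh}-7K\sqrt T\ge2$. In a group of one period, neither a drip nor a probe can empty $H$.

Hiding sets and the zone only shrink, and the input closes in a period of the zone. Hence every answer remains valid. ∎

Put $d_j=1+\min\{1,a_j\}$. Let $o_j\le1$ be the optimal net cost of period $j$ alone. The *end term* of a run $i,\dots,k$ is $o_i+o_k-d_k$. Let $E$ be the sum of the end terms, and let $m$ be the number of probes.

**Lemma 2.4.** $\;2\,\mathrm{OPT}-\mathrm{ALG}\le\delta K+\left(\frac6Q-\frac\theta2\right)m+E.$

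*Proof.* Call a period *spoiled* if some split separates it from a neighbor. There are $S\le2m/Q$ spoiled periods, and every period that forms a group by itself is spoiled. If $j$ is unspoiled, all load of period $j+1$ has offset strictly between those of the last drip and the lump of period $j$.

In an unspoiled played period $j$, the algorithm either rents load 3, or rents $a_j-\delta$ and holds a card on the last drip day. The last drip days of distinct unspoiled periods are more than $T$ apart, so these cards are distinct. Summing over the played periods,
$$\mathrm{ALG}\ge\sum_jd_j-\delta K-2S+\theta m/2.$$

Two cards always serve periods $j$ and $j+1$, at cost $2\le d_j+1$. If $j$ is unspoiled, one can instead rent its drip and buy on its lump day. That card covers all load of period $j+1$, so in this case the pair can be served at cost at most $d_j$.

A run $i,\dots,k$ has two alternating partitions into consecutive pairs and leftover end periods. Together they use each consecutive pair once, and their leftover periods cost $o_i+o_k$. Adding the two schedules over all runs gives
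$$2\,\mathrm{OPT}\le\sum_jd_j+S+E.$$
Subtracting and using $3S\le6m/Q$ proves the lemma. ∎

### 2.2 Proofs of the Lower Bounds

In both proofs $\theta\le1$ and $Q=\lceil24/\theta\rceil$. Lemma 2.4 and $M=3K$ give
$$G\le K(\delta+3\beta)-\theta m/4+E.\tag{3}$$

*Proof of Theorem 2.2.* Take the largest $h$ satisfying (2). Since $25\le Q+1\le26/\theta$, maximality gives $1/K\le4T^{-\theta/52}$. If no $h\ge1$ satisfies (2), this inequality holds with $K=1$ and the theorem is trivial.

Start with the zone $\{K-1\}$. There is one run, so $E\le1$. Every period has load 3 and no card meets two even periods, so $Z\ge\mathrm{OPT}\ge K/2$. By (3), $G/Z\le2/K+2\delta+6\beta$. ∎

*Proof of Theorem 2.1.* We may assume $\theta<1$. Take $h=2Q$, and start with the zone containing all $K=4^Q$ periods. The hypothesis gives $\log T\ge C^2/\theta^2$ and $\beta\le2^{1-C/\theta}$, while $Q\le25/\theta$. For large $C$, it follows that (2) holds, that $\beta\le1/2$, and that
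$$K(\delta+3\beta)\le\theta/3.\tag{4}$$

We make one change to the adversary. If the drip of period 0 ends before any query, it releases nothing further. If the algorithm then holds a card, (1) gives $G\le\delta Z$. If not, it has rented load 3, and $G\le2-3+2\beta\le0$.

In all other cases $m\ge2$. We claim that $E\le m/Q$. A bare period $k$ has $o_k=a_k=d_k-1$. Thus a run ending in a bare period has end term at most 0, and a short run has end term $a_k-1<-1/Q$. The last run, ending in period $J$, has end term at most $2-d_J\le1$. So (ii) implies $E\le1/Q$, and (iii) implies $E\le0$.

It remains to show that $m\ge Q$ when (i) holds and (iii) does not. Suppose that $m<Q$. A run that ends in a bare period and is not short contains a period that some probe placed before the zone. The periods placed there by one probe are consecutive and not bare, so they lie in one run. There are therefore fewer than $Q+m<2Q$ bare periods.

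Let $z$ be the size of the zone. A probe at most halves $z+1$, and a bare period lowers it by 1. So at the end $z+1>2^Q-2Q\ge3$, contradicting (i). This proves the claim.

By (3) and (4), $G\le\theta/3-5\theta m/24<0$. The ratio on this input exceeds $2-\beta$. ∎

**Corollary 2.5.** *Let $\beta=0$ and $q=o(\log T)$. A deterministic online algorithm that makes at most $qN/T$ free queries has ratio at least $2-o(1)$ as $T\to\infty$.*

*Proof.* Use the zone $\{K-1\}$, $Q=\lceil\sqrt{(q+1)\log T}\rceil$, and the largest $h$ satisfying (2). Then $h\to\infty$. Lemma 2.4 with $\theta=0$ gives $G/Z\le2/K+2\delta+24q/Q=o(1)$. ∎

## 3 PROFITING FROM CHEAPER PREDICTIONS

We give one algorithm for each term of $\theta^*$. Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 3.1.** *If $\theta\le1/(C_0\sqrt{\log T})$, then $g\ge T^{-C_0\theta}/C_0$.*

**Theorem 3.2.** *If $\beta>0$ and $\theta\le1/(C_0\log(2/\beta))$, then $g\ge\beta/C_0$.*

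*Proof of Theorem 1.1.* Part (a) and the upper bound in (b) are Theorems 2.1 and 2.2. For the lower bound take $C\ge3C_0$. At least one of $C\theta\sqrt{\log T}\le1$ and $C\theta\log(2/\beta)\le1$ holds.

If both hold, average Theorems 3.1 and 3.2. If only the first holds, then $\beta/2\le2^{-1/(C\theta)}\le T^{-C\theta}$, and Theorem 3.1 suffices. If only the second holds, both inequalities reverse, and Theorem 3.2 suffices. ∎

### 3.1 Measuring the Savings

Extend the input by days of load 0. Let $W(t)$ be the optimal net cost of the days before $t$, with $W(t)=0$ for $t\le0$. As in Fleischer's offline algorithm,
$$W(t+1)=\min\{W(t)+x_t,\ W(t+1-T)+1\}.$$
Put $y_t=W(t+1)-W(t)\in[0,x_t]$, and write $y(I)$ for its sum over $I$. Put $P_t=y(t-T,t]\le1$. Day $t$ is *saturated* if $y_t<x_t$, in which case $P_t=1$. These quantities are known on day $t$ without queries.

We use the potential $\Phi(t)=W(t)+W(t-T+1)$. It rises from 0 to $2\,\mathrm{OPT}$, by at most 2 in any $T$ days. Our algorithms move in *steps*. A step from position $u$ to position $v$ serves $[u,v)$ without using earlier cards. Its *surplus* is $\Phi(v)-\Phi(u)$ minus its cards and rented load. Two kinds of step always have nonnegative surplus.

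- A *default step* at $t$ rents day $t$ if it is unsaturated, with surplus $y_{t-T+1}$. Otherwise it buys and moves to $t+T$, with surplus $y[t,t+T)$.
- A *block step* at $t$ queries $X=x[t,t+T)$ and serves this block at cost $\min\{1,X\}$. Its surplus is
$$\sigma=P_t+y[t,t+T)-\min\{1,X\}\ge y_t.\tag{5}$$

To check (5), note that $\sigma\ge P_t$ if the block has no saturated day. If it has a saturated day $d$, then $P_t+y[t,t+T)\ge P_d+y_t=1+y_t$.

Day $t$ is *low* if $P_t-y_t\le1/2$. A low day is *balanced* if also $P_t\ge1/2$. Two routines reach such days without queries.

**Reset** does nothing if its starting position $u$ is low. Otherwise it takes default steps until the position is at least $u+T$, and so it ends before $u+2T$. If it only rents, its surplus is $P_u>1/2$. If it buys on day $\tau$, then either $\tau+T$ is low or the surplus is at least $y(\tau,\tau+T)>1/2$. Thus Reset ends on a low day or earns surplus above $1/2$.

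**Wait** starts on a low day and takes default steps until the position is balanced. A low day that is not balanced is unsaturated and is followed by a low day. So Wait only rents, and it stops on the first day with $P_t\ge1/2$. Its surplus $w$ is the increase of $W(\cdot-T+1)$. Hence $\Phi$ rises by at most $2w+1$ during Wait, and by at most $2w$ if Wait never stops.

The *profit* of a sequence of steps serving an interval $I$ is their surplus, minus $\theta$ per query, plus $\frac\beta2(x(I)-y(I))$.

**Lemma 3.3.** *Let $K\ge1$. Suppose that from every balanced day the algorithm can perform an action that lasts $O(KT)$ days and has profit $\Omega(1)$. Then $g=\Omega(1/K)$.*

*Proof.* Day 0 is low. Repeat the following epoch: run Wait, perform the action, and run Reset until the position is low. The final epoch is an infinite Wait, whose profit is at least half its increase in $\Phi$.

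In any other epoch, let $w$ be the total surplus of Wait and the Resets. Each Reset raises $\Phi$ by at most 4, and all but the last earn more than $1/2$. So $\Phi$ rises by at most $8w+O(K)$, while the profit is at least $w+\Omega(1)$.

The total profit is therefore $\Omega(\mathrm{OPT}/K)$. It is also at most $G-\frac\beta2(M-\mathrm{OPT})$. Hence $G=\Omega(Z/K)$. ∎

### 3.2 Witnesses

Fix $\eta=10^{-3}$. The next lemma says that block steps from a balanced day earn surplus unless the input locally resembles the chain of Section 2. Its proof is in Appendix A.

**Lemma 3.4.** *Let $t$ be balanced, and put $t_i=t+iT$ and $D_i=[t_i,t_{i+1})$. Suppose that the block steps on $D_0,\dots,D_8$ have total surplus below $\eta$. Then:*

*(a) each of these blocks has load at least $1-\eta$;*

*(b) for $0\le i\le7$ and $e\in D_i$, we have $\min\{x[t_i,e],\ x[e+T,t_{i+2})\}\le2\eta$;*

*(c) any $T$ consecutive days in $[t_0,t_9)$ have load at least $1-3\eta$.*

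A period is *heavy* if its load is at least $0.99$. If periods $j-2,j-1,j$ are all heavy, the *phase* $\varphi_j$ is the least offset $r$ with $x[jT,jT+r]\ge1/2$. Otherwise $\varphi_j=\infty$. With $O(1)$ queries we can test whether $\varphi_j$ is finite and compare it with a given offset.

A *bracket* is a triple $(a,b,s)$ with $a<b$ and $\varphi_a<\infty$, where $s$ is an offset lying weakly between $\varphi_a$ and $\varphi_b$. A *witness at $j$* is a bracket $(j,j+1,s)$.

Bisection turns a bracket into a witness inside it with $O(\log(b-a))$ queries. If the midpoint $k$ has infinite phase, continue with $(a,k,T-1)$. Otherwise one of $(a,k,s)$ and $(k,b,s)$ is a bracket.

**Lemma 3.5.** *An algorithm at a position at most $(j-6)T$ that knows a witness $(j,j+1,s)$ can earn surplus at least $\eta$ with $O(1)$ queries, ending at a position at most $(j+8)T$.*

*Proof.* Take default steps until the position is at least $(j-6)T$, and run Reset. This ends before $(j-3)T$. If the position is not low, we have earned $1/2$ and stop. Otherwise run Wait. Period $j-2$ is heavy, so it contains a day $d$ with $P_d\ge1/2$: a saturated day if there is one, and its last day otherwise. Thus Wait stops on a balanced day $t\in[(j-6)T,(j-1)T)$.

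Cut the blocks $D_0,\dots,D_8$ just before every day of offset $0$, $s$ or $(s+1)\bmod T$. Query the resulting pieces, of which there are at most 36. Serve $[t,t+9T)$ by the cheapest schedule that buys only on first days of pieces. The cuts are periodic, so the cost of each such schedule is known.

Suppose that this step has surplus below $\eta$. The schedule of nine block steps was a candidate, so Lemma 3.4 applies. Call a set *negligible* if its load is at most $2\eta$.

Fix one of the three cuts. It divides each $D_i$ into a left part $L_i$, possibly empty, and a right part $R_i$. If $L_i$ is not negligible and $i\le7$, then $R_{i+1}$ is negligible by (b), and so $L_{i+1}$ is not negligible by (a).

Suppose that the first non-negligible $L_i$ has $1\le i\le7$. Then $L_{i-1}$ and $R_{i+1}$ are negligible. Buying at the starts of $R_{i-1}$ and $R_i$ serves three blocks at cost at most $2+4\eta$, whereas their block steps cost at least $3-3\eta$. This gives surplus at least $1-7\eta>\eta$, a contradiction. Hence one fixed side of the cut is negligible in all of $D_1,\dots,D_7$.

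Discard that side for each of the three cuts. This removes load at most $6\eta$ from each of these blocks. What remains is a single piece, with the same offsets in each block and with load at least $1-7\eta\ge0.99$. By (b) this piece is not a single day. Since offset $s$ forms a piece by itself, the offsets of the remaining piece lie strictly on one side of $s$.

Periods $j$ and $j+1$ lie in $D_1\cup\dots\cup D_7$. Each contains one copy of this piece and other load at most $12\eta$. So both are heavy, and both phases are finite and lie strictly on the same side of $s$. This contradicts the definition of a witness. ∎

### 3.3 Sharing One Binary Search

**Lemma 3.6.** *Let $n\ge1$, $K=8^n$ and $\varphi_{j_0}<\infty$. There is a procedure that finds, at indices in $[j_0,j_0+K)$, either one witness using $O(n)$ queries, or witnesses at $n$ distinct indices using $O(\log T+n^2)$ queries.*

*Proof.* The *marks* of an index interval $[a,a+\ell]$ are the points $a+\ell-\ell/2^i$ for $i=0,\dots,n$. Its *cells* are the $n$ intervals between consecutive marks. They have lengths $\ell/2,\ell/4,\dots,\ell/2^n$.

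First test the marks of $[j_0,j_0+K]$. If a mark $k$ has infinite phase, bisect the bracket $(j_0,k,T-1)$ and stop. This uses $O(n)$ queries.

Otherwise we maintain an index interval, a current cell of it, and an interval $U$ of offsets that contains the phases of all its marks. Start with $[j_0,j_0+K]$, its first cell, and $U=[0,T-1]$.

In each stage, let $a$ be the left end of the current cell. Perform $\lceil(\log T)/n\rceil$ steps of binary search for $\varphi_a$ in $U$, obtaining an interval $U'\ni\varphi_a$. Then test whether the phase of each mark of the current cell lies in $U'$.

- If all do, *descend*: make this cell the index interval, make its first cell current, and set $U=U'$. If now $|U|=1$, its $n$ cells are brackets, and we stop.
- If some mark $k$ has $\varphi_k\notin U'$, record the bracket $(a,k,s)$, where $s$ is the endpoint of $U'$ on the side of $\varphi_k$. Stop if $n$ brackets have been recorded in total. Otherwise move to the next cell, which exists because every cell passed over has supplied a bracket.

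After $n$ descents $|U|=1$, so there are fewer than $2n$ stages. Both moves halve the length of the current cell. In stage $r$ this length is $8^n/2^r\ge2^n$, so all marks are integers. The stages use $O(n((\log T)/n+n))$ queries in total.

We end with $n$ brackets whose index intervals have disjoint interiors. Bisecting them gives witnesses at distinct indices with $O(n^2)$ further queries. ∎

Both of our actions have the same **opening**. On a balanced day $t$, put $j_0=\lceil t/T\rceil+6$ and query periods $j_0-6,\dots,j_0$. If one of them is not heavy, take nine block steps and end the action. By Lemma 3.4(c) this earns surplus at least $\eta$ with $O(1)$ queries, so its profit is $\Omega(1)$ when $\theta$ is below a small constant. Otherwise $\varphi_{j_0}<\infty$ and $t\le(j_0-6)T$, so Lemma 3.5 applies to any witness at an index $j\ge j_0$.

*Proof of Theorem 3.1.* Let $n=\lceil C_1\theta\log T\rceil$ for a large constant $C_1$, and let $K=8^n$. Then
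$$\theta\log T\le n/C_1,\qquad\theta n\le\theta+C_1\theta^2\log T\le1/C_0+C_1/C_0^2.\tag{6}$$
After the opening, run the procedure of Lemma 3.6.

In its first outcome, Lemma 3.5 earns surplus $\eta$, and all queries together cost $O(\theta n)$. In its second outcome, at least $n/14$ of the witnesses have indices congruent modulo 14. Applying Lemma 3.5 to these in order earns surplus $n\eta/14$, and all queries together cost $O(\theta\log T+\theta n^2)$.

By (6), choosing $C_1$ and then $C_0$ large makes the profit at least $\eta/28$ in every case. The action lasts $O(KT)$ days. Lemma 3.3 gives $g=\Omega(8^{-n})=\Omega(T^{-3C_1\theta})$. ∎

### 3.4 Using the Discounted Fares

When $\beta>0$, the optimum also pays for large loads. An input on which the ratio is close to $2-\beta$ must therefore have small average load. The following lemma, proved in Appendix A, exploits this.

**Lemma 3.7.** *Any $K$ consecutive periods of total load at least $1.01K$ form an interval $I$ with $x(I)-y(I)\ge0.01K$.*

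The opposite case is handled by the next lemma, also proved in Appendix A.

**Lemma 3.8.** *Suppose that the algorithm knows 128 consecutive future periods that are all heavy and have total load at most $1.01\cdot128$. Then it can earn surplus at least 1 by the end of these periods with $O(1)$ queries.*

*Proof of Theorem 3.2.* Let $K$ be the least power of two with $K\ge128/\beta$. After the opening, query the total load of periods $j_0,\dots,j_0+K-1$. If it is at least $1.01K$, take default steps through these periods. By Lemma 3.7, the profit is at least $\frac\beta2\cdot0.01K-O(\theta)\ge0.64-O(\theta)$.

Otherwise, repeatedly keep the lighter half until 128 periods remain. Their total load is at most $1.01\cdot128$. Query each of them. If all are heavy, apply Lemma 3.8. If period $k$ is not heavy, then $k>j_0$ and $(j_0,k,T-1)$ is a bracket. Bisect it and apply Lemma 3.5.

Either way, the surplus is at least $\eta$ and the queries cost $O(\theta\log K)=O(1/C_0)$. For large $C_0$, Lemma 3.3 gives $g=\Omega(1/K)=\Omega(\beta)$. ∎

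## A Missing Proofs in Section 3

*Proof of Lemma 3.4.* Let $\sigma_i$ be the surplus of the block step on $D_i$, and put $p_i=P_{t_i}$ and $q_i=y(D_i)$. By (5), $y_{t_i}\le\sigma_i$. Since $t$ is balanced and $p_{i+1}=q_i-y_{t_i}+y_{t_{i+1}}$, we have
$$|p_0-\tfrac12|\le\sigma_0,\qquad|p_{i+1}-q_i|\le\sigma_i+\sigma_{i+1}\quad(i\le7).$$
If $p_i>\eta$, then $D_i$ contains a saturated day, as otherwise $\sigma_i\ge p_i$. In that case
$$1\le p_i+q_i=\min\{1,x(D_i)\}+\sigma_i,\tag{7}$$
and so $|q_i-\frac12|\le|p_i-\frac12|+\sigma_i$.

Each $\sigma_i$ enters these estimates at most three times. By induction, all $p_i$ and $q_i$ are within $3\eta$ of $1/2$, every block contains a saturated day, and (7) holds for every block. This gives (a).

A saturated day $d\in D_i$ has $y(d-T,d]=1$, while $y(t_i-T,t_{i+1})\le p_i+q_i\le1+\eta$. Therefore
$$y(t_i-T,d-T]+y(d,t_{i+1})\le\eta.\tag{8}$$

For (b), let $d$ be the last saturated day of $D_{i+1}$. Applying (8) to that block gives
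$$x(d,t_{i+2})=y(d,t_{i+2})\le\eta,\qquad y[t_i,d-T]\le y_{t_i}+\eta\le2\eta.$$
If $[t_i,d-T]$ contained a saturated day, then (8) for that day would give $q_i\le3\eta$, which is false. Hence $x[t_i,d-T]=y[t_i,d-T]\le2\eta$. Every $e\in D_i$ satisfies $e\le d-T$ or $e+T>d$, and (b) follows.

For (c), a window of $T$ days other than $D_0$ has the form $(e,e+T]$ with $e\in D_i$ and $i\le7$. By (b), it contains all but $2\eta$ of the load of $D_i$ or of $D_{i+1}$. Now apply (a). ∎

*Proof of Lemma 3.7.* Since $P_t\le1$ for all $t$, each period contributes at most 1 to $y(I)$. ∎

*Proof of Lemma 3.8.* Let the periods form the interval $[a,b)$. Take default steps to the first position $u\ge a$, so that $u<a+T$. Let $M'\le129.28$ be the load of $[u,b)$, and let $V$ be the optimal net cost of $[u,b)$ alone. This interval contains 64 pairwise nonadjacent heavy periods, and no card meets two of them. Hence $V\ge64\cdot0.99$.

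Serve $[u,b)$ in one step as follows. On each uncovered day $t$, add $x_t$ to a counter. If the counter is then at least $0.03$, reset it and query $x[t,\min\{t+T,b\})$. Buy if the answer is at least $3/2$. In all other cases, rent. This uses at most $M'/0.03=O(1)$ queries.

Let $r$ be the rented load, and consider any $T$ consecutive days. The load rented before their first query day, or on all of them if they contain no query day, is below $0.03$. From that day on, the rented load is 0 if a card is bought then, and is below $3/2$ otherwise. Any card can thus cover at most $1.53$ of the load we rent, and so $r\le1.53\,V$.

Our own cards cover disjoint sets of load at least $3/2$. The step therefore costs at most
$$r+\tfrac23(M'-r)\le\tfrac23M'+0.51\,V.$$

No card serves both a day at most $u-T$ and a day at least $u$, so $W(b)\ge W(u-T+1)+V$. Also $\Phi(b)\ge2W(b)-1$ and $\Phi(u)\le2W(u-T+1)+1$. Hence $\Phi(b)-\Phi(u)\ge2V-2$, and the surplus is at least
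$$1.49\,V-\tfrac23M'-2\ge94.4-86.2-2>1.\qquad∎$$
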